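# CONSTRAINED DYNAMIC PORTFOLIO SELECTION: THE PRICE OF ONE POLICY FOR ALL INVESTORS UNDER BOUNDED I.I.D. RETURNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ng solved the multi-period mean-variance problem for an unconstrained investor who knows the moments of the returns. This paper considers $n+1$ securities over $T$ periods, with portfolio weights confined to a polytope. Returns are i.i.d. with an unknown law, and the logarithms of portfolio returns are bounded.

It is proved that Cover's universal portfolio, given $O(T^{(n+1)/2})$ times the initial wealth, dominates the terminal wealth of every dynamic policy in the second-order stochastic sense. With this factor and a terminal withdrawal, it matches the whole constrained mean-variance frontier. For $n\ge2$, a modified policy gives first-order dominance. In the worst case the exponent $(n+1)/2$ cannot be lowered by any policy, even for mean-variance investors. When the law is known, the worst-case factor is of order $T$.

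For preferences over the entire wealth path, one policy dominates all others with a factor $\exp\{O(T^{1/3}(\log T)^{2/3})\}$. A factor $\exp(cT^{1/3})$ is necessary in a market with two securities.

**Key Words:** Multi-period portfolio selection, constrained mean-variance formulation, stochastic dominance, universal portfolio.

## 1 Introduction

A central aim of portfolio theory is to reduce the many available investment policies to a few that serve every investor. Markowitz [16] did so for mean-variance investors in one period. Li and Ng [14] did so in many periods, by embedding their problem in a family of separable problems, and proposed the constrained formulation for further study. Cone constraints have since been treated by Cui et al. [7] and Czichowsky and Schweizer [9], and no-shorting with unknown parameters by Li, Wang and Zhou [15]. Outside the mean-variance setting, exact fund separation requires special preferences or special distributions (Cass and Stiglitz [4], Ross [21]). Turnpike theorems, such as those of Guasoni et al. [12], concern one asymptotically isoelastic utility at a time. Samuelson [22] stressed that the growth-optimal policy does not suit every investor, however long the horizon.

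Three lines of work are closest to this paper. Cover [5] and Cover and Ordentlich [6] constructed policies that come within a polynomial factor of the best *constant* portfolio in hindsight, and the optimal factor is of order $T^{n/2}$ [19]. Pham [20], Stutzer [25] and Hata, Nagai and Sheu [13] related the exponential rate of a single tail probability to a power-utility problem, and Marthe et al. [17] use the corresponding policies as proxies for tail objectives. Aubrun and Nechita [1], Fritz [11] and Mu et al. [18] compared long sums of *uncontrolled* independent variables through their exponential moments.

It does not appear to be known what it costs for one policy to dominate, in distribution, all dynamic policies, including those designed for the true law and a particular objective. This paper determines the cost for bounded i.i.d. returns and polytope constraints. In the worst case it equals a fee of $\frac{n+1}{2}\frac{\log T}{T}+O(1/T)$ per period for risk-averse investors who value terminal wealth. It equals $T^{-2/3}$ per period, up to a logarithmic factor, for investors who value the whole path. The main step is an embedding inequality: up to a factor of order $\sqrt T$, independent of $n$, the best constant portfolio in hindsight dominates every dynamic policy in the second-order sense.

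Section 2 gives the formulation and Section 3 states the results. The results on terminal wealth are derived in Section 4 and shown to be sharp in Section 5. Utility functions of the wealth path are treated in Section 6. Section 7 contains two examples, and Section 8 concludes.

## 2 Constrained Formulation for Multi-Period Portfolio Selection

The gross returns of $n+1$ securities in period $t$ form a vector $\mathbf e_t$. The vectors $\mathbf e_1,\dots,\mathbf e_T$ are independent copies of a vector $\mathbf e$. No riskless security is required. Portfolio weights are restricted to a compact convex set
$$\Pi\subset\Big\{\pi\in\mathbb R^{n+1}:\sum_i\pi^i=1\Big\}.$$
When short selling and borrowing are prohibited, $\Pi$ is the simplex. The following is assumed throughout.

**Assumption.** There is an interval of length $L>0$ that contains $\log(\pi'\mathbf e)$ for all $\pi\in\Pi$ and all $\mathbf e$ in the support of the law.

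A *policy* chooses $\pi_t\in\Pi$ from the past returns and, if desired, from independent randomization. It is identified with its wealth process
$$x_0=1,\qquad x_t=x_{t-1}\,\pi_t'\mathbf e_t .$$
Since $\Pi$ is convex, dividing the initial wealth among several policies gives another policy.

For positive bounded random variables, write $Z\succeq_1X$ if $P(Z\ge s)\ge P(X\ge s)$ for all $s$. Write $Z\succeq_2X$ if $E\min(Z,s)\ge E\min(X,s)$ for all $s$. These relations mean that $EU(Z)\ge EU(X)$ for all increasing $U$, respectively all increasing concave $U$. For random vectors, $Z\succeq_1X$ means that $P(Z\in\Gamma)\ge P(X\in\Gamma)$ for every coordinatewise increasing Borel set $\Gamma$.

Mean-variance preferences are not monotone. In the spirit of Cui et al. [8], an investor is therefore allowed to withdraw a surplus at time $T$. A *payout* from terminal wealth $Z$ is a random variable $Y\le Z$. A policy $x^\circ$ *matches the efficient frontier with factor $C$* if, for every policy $x$, there is a payout $Y\le Cx_T^\circ$ with
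$$E(Y)\ge E(x_T),\qquad Var(Y)\le Var(x_T).$$
Giving $x^\circ$ the factor $C$ is equivalent to charging its competitors a fee of $(\log C)/T$ per period.

## 3 Universal Solution to the Constrained Formulation

Define the wealth of the best constant portfolio in hindsight,
$$M_t=\max_{\pi\in\Pi}\prod_{s\le t}\pi'\mathbf e_s .$$
A *two-phase policy* holds one extreme point of $\Pi$ up to a fixed date and another thereafter. Let $M_T^+$ be the supremum of $M_T$ and the terminal wealths of all two-phase policies.

**Theorem 1** *Let $\kappa=2e^{18L}\sqrt T$. For every policy $x$,*
$$\kappa M_T\succeq_2x_T,\qquad \kappa M_T^+\succeq_1x_T .$$

Suppose now that $\Pi$ is a polytope with $V$ vertices. It is a union of $J$ simplices, each with at most $n+1$ vertices. *Cover's policy* $\hat x$ divides the initial wealth equally among these simplices. Within each, it spreads the wealth over the constant portfolios according to the Dirichlet$(\frac12,\dots,\frac12)$ law.

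For $m$ securities and any sequence of returns, this Dirichlet mixture is within a factor $2(t+1)^{(m-1)/2}$ of the best constant portfolio in the simplex [6]. Treating vertices as securities gives
$$\hat x_t\ge \frac{M_t}{2J(t+1)^{n/2}}. \tag{1}$$
The policy $\hat x$ depends on $\Pi$ alone.

**Theorem 2** *Let $\Pi$ be a polytope.*

*(i) With $C_T=4Je^{18L}(T+1)^{(n+1)/2}$, every policy $x$ satisfies $C_T\hat x_T\succeq_2x_T$.*

*(ii) If $n\ge2$, there is a policy $\tilde x$, depending only on $\Pi$ and $T$, such that every policy $x$ satisfies*
$$4(2J+V^2)e^{18L}(T+1)^{(n+1)/2}\,\tilde x_T\succeq_1x_T .$$

*(iii) For each law there is a policy $x^\circ$, depending on the law and on $T$, such that every policy $x$ satisfies $3(TL+2)x_T^\circ\succeq_1x_T$.*

Part (iii) is elementary and is included for comparison.

**Corollary 1** *Let $\Pi$ be a polytope and $Y_\gamma=\min(C_T\hat x_T,\gamma)$. For every policy $x$ and every $\gamma$,*
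$$E(\gamma-Y_\gamma)^2\le E(\gamma-x_T)^2. \tag{2}$$
*For every policy $x$ there is also a $\gamma$ with $E(Y_\gamma)=E(x_T)$ and $Var(Y_\gamma)\le Var(x_T)$. Thus $\hat x$ matches the efficient frontier with factor $C_T$.*

Minimizing the right side of (2) is the constrained form of the auxiliary problem of [14]. Here the embedding parameter enters only through a terminal cap. The same trading rule therefore serves every utility $U(E,Var)$ that increases in the mean and decreases in the variance. The cap that yields a prescribed mean does depend on the law.

For the lower bounds, consider the market $\mathcal M_n$ with scenarios $i=0,\dots,n$, with $\Pi$ the simplex, and with returns
$$e^j(i)=\tfrac12+\tfrac{n+1}{2}\,1\{i=j\},\qquad j=0,\dots,n. \tag{3}$$
It satisfies the Assumption with $L=\log(n+2)$.

**Theorem 3** *For each $n\ge1$ there is a $c>0$ such that the following holds for all large $T$. If one policy in $\mathcal M_n$ matches the efficient frontier with factor $C$ under every law $p$ with $\min_ip_i\ge1/(2n+2)$, then*
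$$C\ge c\,T^{(n+1)/2}.$$
*For $n=1$, it is enough that the policy does so under the single law $p=(3/7,4/7)$.*

Since dominance implies matching, the orders in Theorem 2 cannot be improved in general. By (1), neither can the order $\sqrt T$ in Theorem 1.

**Theorem 4** *(i) Let $\Pi$ be a polytope and $T\ge2$. There are a policy $\bar x$, depending only on $\Pi$ and $T$, and a constant $C$, depending only on $\Pi$ and $L$, such that every policy $x$ satisfies*
$$\exp\{CT^{1/3}(\log T)^{2/3}\}\,(\bar x_1,\dots,\bar x_T)\succeq_1(x_1,\dots,x_T).$$

*(ii) Consider $\mathcal M_1$ with $p=(3/7,4/7)$. Suppose that a policy $x^\circ$ and a factor $C$ satisfy*
$$EF(Cx_1^\circ,\dots,Cx_T^\circ)\ge EF(x_1,\dots,x_T)$$
*for all policies $x$ and all increasing concave $F$. Then $C\ge\exp(cT^{1/3})$ for all large $T$, where $c>0$ is an absolute constant.*

The policies $\hat x$, $\tilde x$ and $\bar x$ do not use the law, and the dominance inequalities can be averaged over laws. Their guarantees therefore hold under any prior on laws that satisfy the Assumption with a common interval. This remains true when the competitor is told which law was drawn.

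## 4 Derivation of the Universal Solution

The auxiliary problems are the one-period power-utility problems. For $a\in\mathbb R$, define
$$K(a)=\max_{\pi\in\Pi}\frac1a\log E(\pi'\mathbf e)^a,\qquad \Lambda(a)=aK(a),$$
where the objective is $E\log\pi'\mathbf e$ at $a=0$. A maximizer $\pi$ is called *$a$-optimal*. Its *tilt* is the law with density $(\pi'\mathbf e)^ae^{-\Lambda(a)}$, and its *drift* is the mean of $\log\pi'\mathbf e$ under the tilt. Put
$$g=K(0),\qquad v_-=\max_\pi\operatorname{ess\,inf}\log\pi'\mathbf e,\qquad v_+=\sup_\pi\operatorname{ess\,sup}\log\pi'\mathbf e .$$
The function $K$ is continuous and nondecreasing, with limits $v_\pm$ at $\pm\infty$. The limit at $-\infty$ uses the compactness of $\Pi$. A portfolio that attains $v_-$ is called *maximin*.

**Lemma 1** *There is a nondecreasing function $a(v)$ on $(v_-,v_+)\cup\{g\}$, with $a(g)=0$, that has the following properties. If $a(v)\le1$, some $a(v)$-optimal portfolio has drift $v$. If $a(v)>1$, there are two $a(v)$-optimal extreme points, possibly equal, with drifts $m^+\ge v\ge m^-$.*

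**Proof** Let $a(v)$ maximize $av-\Lambda(a)$. For $v\in(v_-,v_+)$ a maximizer exists, because this function tends to $-\infty$ at both ends. Since $\Lambda(a)\ge ag$, one may take $a(g)=0$. Adding the optimality inequalities for two values of $v$ shows that $a(v)$ is nondecreasing.

By Danskin's theorem, the two one-sided derivatives of $\Lambda$ at $a\ne0$ are the extreme drifts of the $a$-optimal portfolios. Also $\Lambda'(0)=g$. Hence $v$ lies between the extreme drifts at $a(v)$.

If $a\le1$, the $a$-optimal portfolios maximize a concave expected utility and so form a convex set. By continuity, one of them has drift $v$. If $a>1$, write an optimal portfolio as a convex combination of extreme points. Strict convexity of $s^a$ shows that each of these extreme points has almost surely the same return as the portfolio. Q.E.D.

The *$v$-plan* on a block of $j$ periods is defined as follows. If $a(v)\le1$, hold the portfolio with drift $v$. Otherwise hold the extreme point with drift $m^+$ and then the one with drift $m^-$, switching at a date that puts the total drift within $L$ of $jv$. The cumulative drift after $i$ periods equals $iv$ in the first case. In the second it is concave in $i$, and hence at least $iv-L$.

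Suppose that a deterministic policy $W$ holds an $a_t$-optimal portfolio in period $t$. Let $Q$ be the product of the tilts, so that
$$\frac{dQ}{dP}=\prod_t(W_t/W_{t-1})^{a_t}e^{-\Lambda(a_t)}. \tag{4}$$
The first-order condition at an $a$-optimal portfolio $\pi_a$ says that $\pi'\mathbf e/\pi_a'\mathbf e$ has mean at most one under the tilt, for every $\pi\in\Pi$. Thus, for every policy $x$,
$$N_t=x_t/W_t\ \text{ is a positive $Q$-supermartingale with }N_0=1. \tag{5}$$
For $a_t=0$, this is the familiar property of the growth-optimal portfolio [2]. If all $a_t\ge0$, optimality and successive conditioning also give
$$E\prod_t(x_t/x_{t-1})^{a_t}e^{-\Lambda(a_t)}\le1. \tag{6}$$

**Lemma 2** *Let $S_1,\dots,S_j$, with $j\le T$, be the centered partial sums of independent variables, each confined to an interval of length $L$. Then*
$$P(|S_j|<8L)\ge\frac1{2\sqrt T}.$$
*If the variables are identically distributed and $\epsilon=\pm1$, then*
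$$P\big(|S_j|<8L,\ \epsilon S_i\ge-8L\text{ for all }i\big)\ge\frac1{2T^{3/2}}.$$

**Proof** Let $\sigma^2=Var(S_j)\le TL^2/4$. If $\sigma<5L$, Chebyshev's inequality gives the first bound. Otherwise, the Berry–Esseen theorem, whose constant is less than one [23], puts the distribution function of $S_j/\sigma$ within $L/\sigma$ of the normal one. The normal density exceeds $0.24$ on $[-1,1]$, so
$$P(|S_j|<5L)\ge(2.4-2)L/\sigma\ge0.8/\sqrt T .$$

For the second bound, use the classical rotation argument. Some cyclic rotation of the summands satisfies $\epsilon S_i\ge(i/j)\epsilon S_j$ for all $i$. All $j$ rotations have the same law and the same total. Q.E.D.

**Proof of Theorem 1** Fix $y>0$ and define $v$ by $\log y=Tv-9L$. A constant or two-phase policy $W$ will be found with
$$P(x_T\ge\kappa y)\le P(W_T\ge y). \tag{7}$$
If $v\le v_-$, the maximin portfolio makes the right side one. If $v\ge v_+$, the left side is zero.

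Otherwise let $W$ be the $v$-plan on all $T$ periods, and put $a=a(v)$ and $S=\log(W_T/y)$. The $Q$-mean of $S$ lies in $[8L,10L]$. Lemma 2 and (4) give
$$Q(0<S<18L)\ge\frac1{2\sqrt T},\qquad \frac{dP}{dQ}=\beta e^{-aS},\qquad \beta=e^{T\Lambda(a)}y^{-a}. \tag{8}$$

Suppose that $a\le1$. The difference $1\{S\ge0\}-1\{x_T\ge\kappa y\}$ is nonnegative where $S\ge0$ and nonpositive where $S<0$. Hence
$$
\begin{aligned}
P(W_T\ge y)-P(x_T\ge\kappa y)
&\ge\beta\,E_Q\big[e^{-S}\big(1\{S\ge0\}-1\{x_T\ge\kappa y\}\big)\big]\\
&\ge\beta\Big(\frac{e^{-18L}}{2\sqrt T}-\frac1\kappa E_Q\frac{x_T}{W_T}\Big)\ge0,
\end{aligned}
$$
by (8) and (5). If $a>1$, then (6) and (8) give
$$P(x_T\ge\kappa y)\le\beta\kappa^{-a}\le\frac{\beta e^{-18La}}{2\sqrt T}\le P(W_T\ge y).$$
This proves (7), and therefore $\kappa M_T^+\succeq_1x_T$.

For the second-order statement, fix a $1$-optimal portfolio. Let $W^1$ be its wealth and $v_1$ its drift, and put $y_1=e^{Tv_1-9L}$. For $a>1$, Jensen's inequality gives $\Lambda(a)\ge\Lambda(1)+(a-1)v_1$. Thus $a(v)\le1$ whenever $v<v_1$, and (7) holds with a constant portfolio for every $y<y_1$. Integration gives
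$$E\min(x_T,s)\le E\min(\kappa M_T,s)\qquad\text{for }s\le\kappa y_1 .$$
For larger $s$, apply (8) to $W^1$, with $a=1$ and $y=y_1$:
$$E\min(\kappa M_T,s)\ge\kappa y_1P(W_T^1\ge y_1)\ge e^{T\Lambda(1)}\ge E(x_T).$$
Q.E.D.

**Proof of Theorem 2** Part (i) follows from Theorem 1 and (1).

For (ii), put half of the initial wealth in $\hat x$. Divide the other half equally among the at most $V^2(T+1)$ two-phase policies. For $n\ge2$,
$$M_T^+\le2(2J+V^2)(T+1)^{n/2}\,\tilde x_T,$$
and Theorem 1 applies.

Part (iii) divides wealth among goals, a device used for example in [10]. All values of $\log x_T$ lie in a common interval of length $TL$, whose points have at most $TL+2$ integer parts $j$. For each $j$, let $x^j$ maximize $P(x_T\ge e^j)$. A maximizer exists by backward induction, since $\Pi$ is compact and the payoff is upper semicontinuous. Let $x^\circ$ be the equal mixture of these policies. For $\log s$ in the common interval and $j=\lfloor\log s\rfloor$,
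$$P(x_T\ge s)\le P(x_T^j\ge e^j)\le P\big(3(TL+2)x_T^\circ\ge s\big).$$
For other $s$ the inequality is trivial. Q.E.D.

**Proof of Corollary 1** Inequality (2) follows from Theorem 2(i) with the increasing concave utility $-(\gamma-s)_+^2$.

Since $E(C_T\hat x_T)\ge E(x_T)$, there is a $\gamma$ with $E(Y_\gamma)=E(x_T)$. The inequality $E\min(Y_\gamma,s)\ge E\min(x_T,s)$ holds for $s\le\gamma$ by dominance, and for $s>\gamma$ by the equality of means. Thus $Y_\gamma$ is smaller than $x_T$ in the convex order, and its variance is no larger. Q.E.D.

## 5 Investment Situations in Which No Smaller Factor Suffices

In $\mathcal M_n$, let $q$ be the uniform law on the scenarios, and let $q^T$ be its $T$-fold product. By (3), the portfolio returns are exactly the functions of the scenario that have $q$-mean one and are at least $1/2$. Hence every wealth process is a $q^T$-martingale. Conversely, every $q^T$-martingale that starts at one and has successive ratios of at least $1/2$ is the wealth of a policy.

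**Proof of Theorem 3** Let $x^\circ$ be the matching policy. Below, $c_1,c_2,\dots$ and all implied constants are positive and depend only on $n$.

*Step 1: the laws.* For a positive probability vector $r$, put
$$\ell_r(i)=\log(r_i/q_i),\qquad D(r)=\sum_ir_i\ell_r(i).$$
Fix a closed ball $\mathcal U$ in the simplex on which $r_1>r_0$ and $\max\ell_r-\min\ell_r\le\frac12\log2$. To each $r\in\mathcal U$ attach the law $p\propto re^{\theta\ell_r}$ with $\theta=1$. It satisfies $\min_ip_i\ge1/(2n+2)$.

For $n=1$, take instead
$$\mathcal U=\{r:(4/3)^{1/3}\le r_1/r_0\le(4/3)^{1/2}\},$$
and choose $\theta\in[1,2]$ so that $p=(3/7,4/7)$.

Let $\omega_t$ be the scenario in period $t$, and put $S=\sum_t\ell_r(\omega_t)-TD(r)$. Under $r^T$, the variable $S$ has mean zero and variance of order $T$. Moreover,
$$\frac{dq^T}{dr^T}=e^{-TD(r)-S},\qquad \frac{dp^T}{dr^T}=\beta e^{\theta S},$$
where the normalizing constant $\beta$ is at most one by Jensen's inequality. By the Berry–Esseen theorem, $S$ falls in any unit interval with $r^T$-probability $O(T^{-1/2})$. Therefore
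$$E_re^{-|S+u|}\le c_1T^{-1/2}\qquad\text{for all }u. \tag{9}$$

*Step 2: the competitors.* Fix $u\ge2$, to be chosen later. Let
$$f=\min(1,e^{2(S+u)}),\qquad \gamma=1/E_qf .$$
Changing one scenario changes $f$ by a factor of at most two, so $x_T=\gamma f$ is the terminal wealth of a policy. By (9),
$$\gamma\ge c_1^{-1}e^{-u}\sqrt T\,e^{TD(r)},\qquad
\eta:=p^T(S<-u)\le\beta e^{-u}\min(1,c_1T^{-1/2}). \tag{10}$$
Under $p$, this policy has $E(x_T)\ge3\gamma/4$ and $Var(x_T)\le\gamma^2\eta$. Chebyshev's inequality for the matching payout yields
$$p^T(Cx_T^\circ<\gamma/2)\le16\eta. \tag{11}$$

*Step 3: neighboring types.* A *type* is a possible empirical distribution of $\omega_1,\dots,\omega_T$. Call two types $r,r'$ *neighbors* if
$$\|r-r'\|_\infty\le T^{-1/2}\quad\text{and}\quad T|D(r)-D(r')|\le1 .$$
A type $r$ within $T^{-1/2}$ of $\mathcal U$ has between $c_2T^{(n-1)/2}$ and $c_3T^{(n-1)/2}$ neighbors.

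To see this, arrange the types in lines by fixing the counts of scenarios $2,\dots,n$. Near $\mathcal U$, moving one observation from scenario $0$ to scenario $1$ raises $TD$ by an amount between a positive constant and one. Each of the $O(T^{(n-1)/2})$ relevant lines therefore contains $O(1)$ neighbors. For a small constant $\delta$, each line whose fixed counts are within $\delta\sqrt T$ of those of $r$ contains at least one.

Let $r\in\mathcal U$ be a type and $r'$ a neighbor. Then $T\,\mathrm{KL}(r'\|r)=O(1)$, where KL is relative entropy. On sequences of type $r'$,
$$S=TD(r')-TD(r)-T\,\mathrm{KL}(r'\|r)=O(1).$$
Stirling's formula gives
$$p^T(\text{type }r')\ge c_4\beta T^{-n/2},\qquad q^T(\text{type }r')\ge c_4T^{-n/2}e^{-TD(r')}. \tag{12}$$

*Step 4: the budget.* Let $m(r')$ be the conditional probability, given type $r'$, of the event
$$Cx_T^\circ\ge(2ec_1)^{-1}e^{-u}\sqrt T\,e^{TD(r')}.$$
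This probability is the same under all the laws considered. For a neighbor $r'$ of $r$, the displayed threshold is at most $\gamma/2$. By (10), (11) and (12),
$$\sum_{r'\text{ neighbor of }r}(1-m(r'))\le16c_1c_4^{-1}e^{-u}T^{(n-1)/2}.$$
Choose $u$, depending only on $n$, so that the right side is at most $\frac12c_2T^{(n-1)/2}$. Then the sum of $m(r')$ over the neighbors of $r$ is at least $\frac12c_2T^{(n-1)/2}$.

Now sum over the types $r\in\mathcal U$, whose number is of order $T^n$. Each $r'$ is counted at most $c_3T^{(n-1)/2}$ times, so $\sum_{r'}m(r')\ge c_5T^n$, where $r'$ ranges over their neighbors. Finally, (12) gives
$$C=E_q(Cx_T^\circ)\ge c_6\sqrt T\;T^{-n/2}\sum_{r'}m(r')\ge c_5c_6T^{(n+1)/2}.$$
Q.E.D.

## 6 Multi-Period Portfolio Selection with Utility Functions of the Wealth Path

An investor with an uncertain exit date or intermediate wealth targets cares about more than $x_T$. To cover such preferences, paths are first approximated by a small family of concave polygons.

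Fix $k=\lceil(T/\log T)^{1/3}\rceil$, and put $h=LT/k^2+L$ and $\Delta z_t=z_t-z_{t-1}$. A *profile* is a concave nondecreasing sequence $z_0=0,z_1,\dots,z_T$ with at most $3k$ linear pieces, whose slopes are multiples of $L/T$ in $[0,L]$. The set $\mathcal Z$ of profiles has at most $(T+1)^{6k}$ members.

A date $t\ge1$ is a *corner* of $z$ if $\Delta z_t\ne\Delta z_{t+1}$, where $\Delta z_{T+1}=0$. The profile *fits* a sequence $y$ if $y\le z+h$ at all dates and $y\ge z$ at all corners.

**Lemma 3** *Every sequence with $y_0=0$ and $|\Delta y_t|\le L$ is fitted by some profile.*

**Proof** Let $t^*$ be the first date at which $y$ is maximal. The least concave majorant of $y$ on $[0,t^*]$ is a polygon with slopes in $(0,L]$, and it equals $y$ at its vertices. Mark the following vertices:

- the dates $0$ and $t^*$;
- each vertex at which $\lceil k\cdot\text{slope}/L\rceil$ changes;
- for each multiple of $T/k$ in $(0,t^*)$, that point if it is a vertex, and otherwise both ends of the edge that contains it.

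There are at most $3k-2$ intervals between consecutive marks. Each is a single edge, or has length at most $T/k$ and slopes that differ by at most $L/k$. Linear interpolation between the marks therefore loses at most $LT/k^2$. Continue the interpolant horizontally after $t^*$, and round its slopes down to multiples of $L/T$. Rounding loses at most $L$, and every corner of the resulting profile is a mark. Q.E.D.

**Proof of Theorem 4(i)**

*Step 1: the policy.* Divide the initial wealth equally among all partitions of the $T$ periods into at most $6k$ consecutive blocks. In each account, restart Cover's policy at the beginning of every block. This defines $\bar x$, a switching portfolio in the spirit of Singer [24].

By (1), every deterministic policy $W$ that is constant on each of at most $6k$ blocks satisfies
$$\bar x_t\ge e^{-\rho}W_t\quad\text{for all }t,\qquad \rho=6k\log\big(2J(T+1)^{1+n/2}\big). \tag{13}$$
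Define
$$\lambda=51kL,\qquad u=\log2+6k\log(2T^{3/2}),$$
$$b=\rho+\lambda+2u+2\log(2T|\mathcal Z|),\qquad d=h+b+\lambda+\rho+u .$$
Then $d+L=O(T^{1/3}(\log T)^{2/3})$, with a constant that depends only on $\Pi$ and $L$.

Fix a law and a competitor $x$. Put $y_t=\log x_t-gt$ and $\bar y_t=\log\bar x_t-gt$. Both have increments in $[-L,L]$. Only paths generated by returns in the support are considered. For an increasing Borel set $\Gamma$, it must be shown that
$$P(y\in\Gamma)\le P(\bar y+d+L\in\Gamma). \tag{14}$$
Let
$$H=\{\bar y+d\in\Gamma\},\qquad B=\{y\in\Gamma\}\setminus H .$$
On $B$, the inequality $y_t>\bar y_t+d$ holds for some $t$.

*Step 2: a plan for each profile.* Let $z$ fit a possible path of $y$, and set $\epsilon=1$; or let $z$ fit a possible path of $-\bar y$, and set $\epsilon=-1$. Define
$$v=\max\Big(0,\ \max_{t\ge1}\frac{z_t-b}{t}\Big),\qquad z_0'=0,\qquad \Delta z_t'=\min(\Delta z_t,v).$$
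Then $z'\ge z-b$. If $v>0$, then $z_T-z_T'=b$, and $z_t=vt+b$ at some corner $t$.

At that corner, $z_t\le y_t\le(v_+-g)t$ when $\epsilon=1$. When $\epsilon=-1$, applying (13) to the maximin portfolio gives $z_t\le-\bar y_t\le(g-v_-)t+\rho$. Since $b>\rho$, all the numbers $g+\epsilon\Delta z_t'$ lie in the domain of Lemma 1.

Put $a_t=a(g+\epsilon\Delta z_t')$, $a_{T+1}=0$ and $A=|a_1|$. The sequence $|a_t|=\epsilon a_t$ is nonincreasing and changes only at corners of $z$. Also
$$\sum_t|a_t|\Delta z_t=\sum_t|a_t|\Delta z_t'+Ab. \tag{15}$$

Let $W$ follow the $(g+\epsilon\Delta z_t')$-plan on each linear piece of $z$. It is constant on at most $6k$ blocks. Let $Q$ and $N$ be as in (4) and (5), and put
$$w_t=\log W_t-gt,\qquad \bar\Lambda(a)=\Lambda(a)-ag,\qquad I=\sum_t\big(|a_t|\Delta z_t'-\bar\Lambda(a_t)\big).$$
Then $dQ/dP=\exp\sum_t(a_t\Delta w_t-\bar\Lambda(a_t))$. On $B$, (13) implies $\max_tN_t>e^{d-\rho}\ge e^b$. The maximal inequality for supermartingales gives
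$$Q(B)\le e^{-b}. \tag{16}$$

Let $G$ be the event that the second event of Lemma 2 occurs on every constant block, for the log returns of $W$ centered under $Q$. By independence, $Q(G)\ge2e^{-u}$.

On $G$, the increment of $\epsilon w-z'$ over a whole linear piece is at most $17L$ in absolute value. Its increment over any initial part of a piece is at least $-17L$. Here two-phase plans occur only when $\epsilon=1$, and they hold the faster portfolio first. Consequently,
$$\epsilon w\ge z-b-\lambda\quad\text{and}\quad \frac{dP}{dQ}\ge e^{-I-A\lambda}\qquad\text{on }G. \tag{17}$$

*Step 3: comparison with $P(H)$.* Suppose that $z$ fits some possible path $y^*\in\Gamma$ of $y$, and take $\epsilon=1$. On $G$, (13) and (17) give
$$\bar y\ge z-b-\lambda-\rho\ge y^*-d .$$
Hence $G\subset H$, and $P(H)\ge e^{-I-A\lambda-u}$.

When $z$ fits $y$, summation by parts gives $\sum a_t\Delta y_t\ge\sum a_t\Delta z_t$. With (15), this implies
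$$P(B,\ z\text{ fits }y)\le e^{-I-Ab}\,E_Q\Big[1_B\prod_t(N_t/N_{t-1})^{a_t}\Big].$$
The expectation is at most one by (6). If $A\le1/2$, Jensen's inequality and (5) give $E_Q\prod_t(N_t/N_{t-1})^{2a_t}\le1$. The expectation is then at most $e^{-b/2}$, by the Cauchy–Schwarz inequality and (16). Whether $A\le1/2$ or $A>1/2$, it follows that
$$P(B,\ z\text{ fits }y)\le e^{u-(b-\lambda)/2}P(H)\le\frac{P(H)}{2T|\mathcal Z|}.$$
By Lemma 3, these events cover $B$. Therefore
$$P(B)\le\frac{P(H)}{2T}. \tag{18}$$

*Step 4: comparison with $P(y\notin\Gamma)$.* Suppose that $z$ fits $-\bar y^*$, where $\bar y^*$ is a possible path of $\bar y$ with $\bar y^*+d\notin\Gamma$. Take $\epsilon=-1$. The event $G\cap\{\max_tN_t\le e^u\}$ has $Q$-probability at least $e^{-u}$. On this event,
$$y\le w+u\le-z+b+\lambda+u\le\bar y^*+d,$$
so that $y\notin\Gamma$. By (17), $P(y\notin\Gamma)\ge e^{-I-A\lambda-u}$.

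When $z$ fits $-\bar y$, (13) gives $-w\ge z-\rho$ at every corner. Summation by parts and (15) then give $dP/dQ\le e^{-I-A(b-\rho)}$. By (16) and $b\ge\rho+\lambda$,
$$P(B,\ z\text{ fits }-\bar y)\le e^{-I-A(b-\rho)-b}\le e^{u-b}P(y\notin\Gamma).$$
Summing over these profiles yields
$$P(B)\le\frac{P(y\notin\Gamma)}{2T}. \tag{19}$$

*Step 5: removal of the error.* If $P(y\in\Gamma)\le P(H)$, then (14) holds. Otherwise $P(y\notin\Gamma)\le P(H^c)$, and (18) and (19) give
$$P(B)\le\frac{\min\{P(H),P(H^c)\}}{2T}\le\frac{P(H)P(H^c)}{T}.$$

Let $\omega=(\mathbf e_1,\dots,\mathbf e_T)$, and let $\omega^{(t)}$ be obtained by replacing $\mathbf e_t$ with an independent copy. The policy $\bar x$ is a mixture of deterministic portfolio sequences, so this replacement changes each coordinate of $\bar y$ by at most $L$. Put $H^+=\{\bar y+d+L\in\Gamma\}$.

The Efron–Stein inequality [3] states that $Var\,\phi(\omega)\le\frac12\sum_tE(\phi(\omega)-\phi(\omega^{(t)}))^2$. For $\phi=1_H$ it gives
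$$P(H)P(H^c)\le\sum_tP(\omega\notin H,\ \omega^{(t)}\in H)\le T\,P(H^+\setminus H).$$
Hence $P(y\in\Gamma)\le P(H)+P(B)\le P(H^+)$, which is (14). Q.E.D.

**Proof of Theorem 4(ii)** For $a\in[1/3,2/3]$, let $r_a$ be the probability vector proportional to $p^{1/(1-a)}$. Its odds are at most $(4/3)^3<3$. Thus $2r_a\ge1/2$, and $2r_a$ is the return of a portfolio.

Take a sequence $2/3=a_1\ge\dots\ge a_T=1/3$. Let $W$ earn $2r_{a_t}$ in period $t$, and let $R$ be the product of the laws $r_{a_t}$. The Cobb–Douglas utility
$$F(x)=x_T^{1/3}\prod_{t<T}x_t^{a_t-a_{t+1}}$$
is increasing, concave and homogeneous of degree $2/3$. Since $F(W)=\prod_t(W_t/W_{t-1})^{a_t}$, one has $dR/dp^T=F(W)/EF(W)$.

Put $N_t=x_t^\circ/W_t$, so that $E_RN_t=E_qx_t^\circ=1$. The hypothesis and Hölder's inequality give
$$C^{-2/3}\le E_RF(N)\le\big(E_R\sqrt{N_T}\big)^{2/3}=\big(E_q\sqrt{x_T^\circ W_T}\big)^{2/3}. \tag{20}$$

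Now choose the sequence at random. Let $m=\lfloor T^{1/3}\rfloor$. After period 1, form $m$ consecutive blocks of $\lfloor(T-2)/m\rfloor$ periods. On block $j$, set
$$a_t=\frac23-\frac{2j-1+\sigma_j}{6m},$$
where the $\sigma_j$ are independent fair bits. In the remaining periods set $a_t=1/3$. Denote the resulting policy by $W^\sigma$.

For the two choices $a,a'$ in a block, $\sum_i\sqrt{r_a(i)r_{a'}(i)}\le1-c_1/m^2$ with an absolute constant $c_1>0$. For large $T$, each block has at least $m^2/2$ periods. By (20), $1/C\le E_q\sqrt{x_T^\circ W_T^\sigma}$ for every $\sigma$. Average over $\sigma$ and apply the Cauchy–Schwarz inequality. With $\sigma'$ an independent copy of $\sigma$,
$$C^{-2}\le E_{\sigma,\sigma'}E_q\sqrt{W_T^\sigma W_T^{\sigma'}}\le\Big(\frac{1+e^{-c_1/2}}2\Big)^m .$$
Q.E.D.

## 7 Illustrative Cases

In both cases, cash has return $1$, a stock has return $2$ or $1/2$, and the stock weight $\pi$ lies in $[0,1]$.

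**Example 1** *Let the two returns be equally likely. No constant portfolio can replace Cover's policy in Theorem 2(i).*

Suppose that a constant portfolio, given a factor $C$, dominates both cash and the stock in the second-order sense. Comparing its worst outcome with cash gives $C\ge(1-\pi/2)^{-T}$. Comparing its mean with that of the stock gives $C\ge(5/(4+\pi))^T$. Hence $C\ge(10/9)^T$ for every $\pi$. The growth-optimal weight $\pi=1/2$ needs $C\ge(4/3)^T$. Cover's policy dominates every dynamic policy with $C=O(T)$.

**Example 2** *Let the stock rise with probability $\delta$, where $0<\delta<2^{-10}$, and let $T$ be even. Two-phase policies cannot be omitted from the first-order part of Theorem 1.*

Holding the stock for $T/2$ periods and cash thereafter gives wealth $2^{T/2}$ with probability $\delta^{T/2}$. If the stock rises at most $0.6T$ times, the inequality of arithmetic and geometric means gives $M_T\le1.4^T$. The probability of more rises is at most $2^T\delta^{0.6T}<\delta^{T/2}$. Therefore $CM_T\succeq_1x_T$ forces $C\ge(\sqrt2/1.4)^T$.

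## 8 Conclusions

Under bounded i.i.d. returns and polytope constraints, one trading rule serves all risk-averse investors in terminal wealth at a vanishing cost per period. It uses neither the law of the returns nor the investor's preferences. With the same cost and a terminal cap, it matches every point of the constrained mean-variance frontier. The worst-case factor is exactly of order $T^{(n+1)/2}$. For preferences over the wealth path, the logarithm of the worst-case factor is $T^{1/3}$ up to a logarithmic term.

These factors are large at ordinary horizons, and the results do not give an exact solution of any one constrained problem. Subjects for further study include unbounded or serially dependent returns, transaction costs, and the logarithmic gap in Theorem 4.
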